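# A Deterministic 1.463…-Approximation Algorithm for the Metric Priority Facility Location Problem with Penalties and Forest-Ordered Levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Xu and Wu gave a 1.8526-approximation algorithm for the metric priority facility location problem with linear penalties, in which the levels-of-service are totally ordered. We allow the levels to form any rooted forest. For this more general problem we give a deterministic polynomial-time algorithm whose cost is at most $\alpha-1/(1200m)$ times the value of the linear programming relaxation. Here $m$ is the number of candidate site-level pairs, and $\alpha=1.463\ldots$ solves $\alpha=1+2e^{-\alpha}$. No constant ratio below $\alpha$ is possible unless P = NP. The ratio $\alpha$ also follows for metric stochastic facility location on an explicitly given scenario tree with any number of stages.

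**Keywords** Approximation algorithm, facility location problem, LP-rounding, penalties, priorities.

## 1 Introduction

In the metric uncapacitated facility location problem (UFLP), clients and candidate sites lie in a metric space. We open facilities at some sites, and pay their opening costs together with the distance from each client to its nearest open facility. A series of algorithms lowered the approximation ratio from the 3.16 of Shmoys, et al. [1] to the 1.488 of Li [2]. Guha and Khuller [3] identified the barrier

$$\alpha=1.463\ldots,\qquad \alpha=1+2e^{-\alpha}.$$

The standard relaxation has integrality gap at least $\alpha$, and a smaller constant ratio would imply P = NP (see [4] for this form). The barrier was reached in 2026. The $k$-median rounding of OpenAI [5] gives the ratio $\alpha+\varepsilon$ for the UFLP, as Byrka, et al. [6] observed, and Hajiaghayi, et al. [7] removed the $\varepsilon$.

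In the facility location problem with linear penalties, a client may be left unserved at a given price. Ratios of 3, 1.8526, 1.5148 and 1.488 were obtained by Charikar, et al. [8], Xu and Xu [9], Li, et al. [10], and Qiu and Kern [11], respectively.

In the priority facility location problem (PFLP) of Ravi and Sinha [12], a facility is opened at one of the levels $1,\ldots,L$ and serves only clients that require at most that level. Mahdian [13] obtained the ratio 3. Li, et al. [14] obtained 1.8526, also for the stochastic version. Wang, Xu and Wu [15] introduced the priority facility location problem with penalties (PFLPWP) and proved the ratio 1.8526, the best published ratio for it that we know of. Luo [16] recently gave a ratio below 1.853 for the variant with outliers. The threshold results for the UFLP do not apply directly to these problems, because the open facility near a client may have the wrong level.

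We study the PFLPWP when the levels form a rooted forest, and a facility serves the clients at its own level and at all descendant levels. This permits specialized services that cannot replace one another. The problem of [15] is the case of a single path. Our main result (Theorem 4.2) is a deterministic polynomial-time algorithm for metric instances with linear penalties on any such forest. Its ratio against the linear programming relaxation is $\alpha-1/(1200m)$, where $m$ is the number of candidate site-level pairs. The threshold $\alpha$ is therefore attained with no additive loss, whatever the depth and branching of the forest.

A scenario tree is a forest of levels, so we also obtain the ratio $\alpha$ for multi-stage stochastic facility location with an explicit scenario tree and a common metric (Corollary 4.3). A randomized policy meets this ratio in every scenario separately, in expectation and relative to the fractional cost of that scenario. For two stages, earlier bounds were 1.8526 overall [14] and 2.4957 per scenario [17]. The models of those two papers are broader in other respects: [14] combines scenarios with several levels, and the per-scenario bound of [17] allows black-box distributions. We treat neither extension.

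The algorithm scans the facilities from the roots downward while maintaining a distribution over partial solutions. It adds the current facility to a partial solution with probability proportional to a power of its distance from that solution, capped at one. The constant of proportionality is chosen so that the overall opening probability is about $\alpha$ times the fractional value. With the exponent $e^\alpha/3$, the outcomes in which several facilities of a client open pay for the outcomes in which none opens. The proof does not use the comparison inequality on which [5, 7] rest.

Several ingredients have precedents. The order of levels is that of [13, 15], and scaling the fractional openings is standard (see [18]). Distance-dependent opening probabilities appear in Meyerson's online algorithm [19] and in $k$-means++ [20]. Calibrating a sequential rule against its own distribution resembles the method of Alaei [21]. We keep the support small by passing to basic solutions, as Buchbinder and Feldman [22] do; a related reduction occurs in [5]. As in [7], a small gain on finite instances absorbs the numerical errors.

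Section 2 states the problem and its relaxation. Section 3 gives the rounding and bounds its expected cost. Section 4 makes it deterministic and polynomial, and Section 5 concludes.

## 2 Priority Facility Location Problem with Penalties on a Forest of Levels

An instance has a set of sites and a set $\mathcal C$ of $n$ clients in a common metric space, in which distinct objects may be at distance zero. The levels are the nodes of a rooted forest. We write $l\succeq l'$ if $l=l'$ or $l$ is an ancestor of $l'$.

A *facility* is a pair consisting of a site and a level. We are given a set $\mathcal F$ of $m\ge1$ facilities. Facility $i$ has level $l(i)$ and opening cost $f_i\ge0$. Client $j$ has a required level $l_j$, a demand $w_j>0$, and a penalty $p_j\ge0$ per unit of demand. Distances are denoted by $c_{ij}$ and $c_{ii'}$, and all data are rational. The facilities *eligible* for $j$ form the set

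$$\mathcal F_j=\{i\in\mathcal F: l(i)\succeq l_j\}.$$

The task is to choose $S\subseteq\mathcal F$ minimizing

$$\operatorname{cost}(S)=\sum_{i\in S}f_i+\sum_{j\in\mathcal C}w_j\min\Big\{p_j,\ \min_{i\in S\cap\mathcal F_j}c_{ij}\Big\},$$

where a minimum over the empty set is infinite.

To recover the problem of [15], take the path $L\succeq\cdots\succeq1$, all site-level pairs, and unit demands. If a solution then opens one site at several levels, all but the highest can be closed.

The linear programming relaxation is

$$
\begin{aligned}
\min\quad&\sum_{i\in\mathcal F}f_iy_i+\sum_{j\in\mathcal C}w_j\Big(\sum_{i\in\mathcal F_j}c_{ij}x_{ij}+p_jz_j\Big)\\
\text{s.t.}\quad&\sum_{i\in\mathcal F_j}x_{ij}+z_j=1,&&\forall j\in\mathcal C,\\
&x_{ij}\le y_i,&&\forall j\in\mathcal C,\ i\in\mathcal F_j,\\
&x,y,z\ge0.
\end{aligned}
\tag{1}
$$

Let $\mathrm{LP}$ be its optimal value. For a path, (1) has the same value as the relaxation in [15]: the assignment of a client to a site can be divided among the eligible levels of that site.

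Clients that must be served are covered by this model. Give such a client the penalty $p_j=\min_{i\in\mathcal F_j}(c_{ij}+f_i/w_j)$. If a solution rejects it, open the minimizing facility and serve it there, at no greater cost. The value of (1) is at most that of the relaxation with $z_j=0$, so our guarantees carry over.

## 3 Rounding Algorithm

In this section we construct a distribution over solutions with small expected cost. The running time is addressed in Section 4.

### 3.1 The Rounding Algorithm

Number the facilities $1,\ldots,m$ in order of nondecreasing depth of their levels. Let $\Delta=\max_jp_j$. We assume $\Delta>0$, since otherwise the empty solution is optimal. For $S\subseteq\mathcal F$, define

$$r_j(S)=\min\Big\{\Delta,\ \min_{i\in S\cap\mathcal F_j}c_{ij}\Big\},\qquad
\rho_i(S)=\min\Big\{\Delta,\ \min_{i'\in S:\ l(i')\succeq l(i)}c_{ii'}\Big\}.$$

Client $j$ contributes $w_j\min\{r_j(S),p_j\}$ to $\operatorname{cost}(S)$.

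We use the parameters

$$q=\frac{e^\alpha}{3}=\frac{2}{3(\alpha-1)},\qquad \varepsilon=\frac1{1200m},$$

and a rational number $\gamma\in[\alpha-3\varepsilon,\alpha-2\varepsilon]$. Since $1.46<\alpha<1.47$, we have $1<q<3/2$ and $1.45<\gamma<2$. The functions $\rho_i$ take at most $m^2+1$ values in all. For each such value $\rho$, fix a rational weight $W(\rho)$ with

$$(\rho/\Delta)^q\le W(\rho)\le(1+\varepsilon)(\rho/\Delta)^q.\tag{2}$$

Two distributions over subsets of $\mathcal F$ are *equivalent* if they agree on $\Pr[i\in S]$ for every facility $i$, and on the law of $r_j(S)$ for every client $j$.

**Algorithm 1** (The rounding algorithm)

**Stage 1** (Solving the relaxation)

Compute an optimal basic solution $(x,y,z)$ of (1). Let $\mathcal D_0$ be the distribution concentrated on the empty set.

**Stage 2** (Constructing the distribution)

For $i=1,\ldots,m$, perform the following steps. Then output $\mathcal D_m$.

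**Step 1** With $S\sim\mathcal D_{i-1}$, define a function $h_i$ by the first case that applies.

- **Case 1** If $y_i=0$, set $h_i=0$.
- **Case 2** If $\Pr[\rho_i(S)>0]\le\gamma y_i$, set $h_i(S)=1$ when $\rho_i(S)>0$, and $h_i(S)=0$ otherwise.
- **Case 3** Otherwise, set
$$h_i(S)=\min\{1,\ \tau_iW(\rho_i(S))\},$$
where $\tau_i$ is the least positive integer multiple of $\varepsilon y_i/2$ for which $\mathbb E[h_i(S)]\ge\gamma y_i$.

**Step 2** Let $\mathcal D_i'$ be the law of the set obtained by drawing $S\sim\mathcal D_{i-1}$ and adding $i$ with probability $h_i(S)$.

**Step 3** Let $\mathcal D_i$ be any distribution equivalent to $\mathcal D_i'$.

The number $\tau_i$ exists, because for large $\tau_i$ the expectation equals $\Pr[\rho_i(S)>0]>\gamma y_i$. By induction, every set in the support of $\mathcal D_i$ is contained in $\{1,\ldots,i\}$. The analysis below holds for every choice in Step 3.

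### 3.2 Analysis of Algorithm 1

We first relate $r_j$ to $\rho_i$ and bound the opening probabilities. We then bound the cost of one client. The forest structure is used only in the first lemma.

**Lemma 3.1** *If $i\in\mathcal F_j$ and $S\subseteq\{1,\ldots,i-1\}$, then $|r_j(S)-\rho_i(S)|\le c_{ij}$.*

*Proof* Let $i'\in S$. If $l(i')\succeq l(i)$, then $i'\in\mathcal F_j$ by transitivity. Conversely, if $i'\in\mathcal F_j$, then $l(i')$ and $l(i)$ both lie on the path from $l_j$ to its root. Since $i'<i$, the level $l(i')$ is not deeper than $l(i)$, so $l(i')\succeq l(i)$.

Hence $r_j(S)$ and $\rho_i(S)$ are the distances from $j$ and from $i$ to the same set, truncated at $\Delta$. The triangle inequality gives the claim. ∎

**Lemma 3.2** *For every facility $i$, we have $\Pr_{S\sim\mathcal D_m}[i\in S]\le(\gamma+\varepsilon)y_i$.*

*Proof* The probability equals $\mathbb E_{\mathcal D_{i-1}}[h_i]$, since neither Step 3 nor a later iteration changes it. Cases 1 and 2 are immediate. In Case 3, the expectation with $\tau_i-\varepsilon y_i/2$ in place of $\tau_i$ is less than $\gamma y_i$. As $W\le2$, the last increment adds at most $\varepsilon y_i$. ∎

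Now fix a client $j$. We place the distributions $\mathcal D_i$ on one finite probability space, which depends on $j$. Start from $S_0=\emptyset$. Obtain $S_i'$ from $S_{i-1}$ by adding $i$ with probability $h_i(S_{i-1})$. Then draw $S_i$ from $\mathcal D_i$ conditioned on $r_j(S_i)=r_j(S_i')$. Each draw uses fresh randomness.

By equivalence and induction, $S_i'\sim\mathcal D_i'$ and $S_i\sim\mathcal D_i$. The sequence $r_j(S_i)$ is nonincreasing.

Along this process we define *trials* $t=1,\ldots,k$. Each trial has a fixed length $d_t$ and a random value $R_t$, and either succeeds or fails. The facilities $i\in\mathcal F_j$ with $x_{ij}>0$ give trials in their order, and the penalty gives the last two.

(a) A facility $i$ in Case 3 gives one trial, with $d_t=c_{ij}$ and $R_t=r_j(S_i)$. The trial begins once $S_{i-1}$ has been drawn. It succeeds if $i$ is added and an independent coin shows heads. The probability of heads is $\sigma_i=\gamma x_{ij}/\mathbb E[h_i(S_{i-1})]$, which lies in $(0,1]$.

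(b) A facility $i$ in Case 2 gives two trials, both with $d_t=c_{ij}$ and $R_t=r_j(S_i)$. Each succeeds independently with probability $\gamma x_{ij}/2$.

(c) The penalty gives two trials, both with $d_t=p_j$ and $R_t=\min\{r_j(S_m),p_j\}$. Each succeeds independently with probability $\gamma z_j/2$.

Thus $k\le2m+2\le4m$. Put $R_0=\Delta$, so that $R_0\ge R_1\ge\cdots\ge R_k$. The value $R_k$ is the final cost of $j$ per unit of demand.

Let $g_t$ be the conditional probability that trial $t$ succeeds, given all random choices made before it. It equals $\sigma_ih_i(S_{i-1})$ in (a), and is constant in (b) and (c). By construction,

$$\sum_t\mathbb E[g_t]=\gamma,\qquad
\sum_td_t\,\mathbb E[g_t]=\gamma\Big(\sum_{i\in\mathcal F_j}c_{ij}x_{ij}+p_jz_j\Big).\tag{3}$$

**Lemma 3.3** *If trial $t$ succeeds, then $R_t\le d_t$. Moreover, there is a constant $a_t\ge0$ such that, with probability one,*

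$$R_t\le d_t+a_tg_t^{1/q},\tag{4}$$

$$a_tg_t^{1/q}\le(1+\varepsilon)(d_t+R_{t-1}).\tag{5}$$

*Proof* In (c), we always have $R_t\le d_t$. The same holds in (b): either $i$ is added, or $\rho_i(S_{i-1})=0$ and Lemma 3.1 applies. For these trials take $a_t=0$.

In (a), success implies that $i$ is added, so $R_t\le d_t$. Write $\rho=\rho_i(S_{i-1})$ and $h=h_i(S_{i-1})$, and take $a_t=\Delta(\sigma_i\tau_i)^{-1/q}$. By (2),

$$a_tg_t^{1/q}=\Delta(h/\tau_i)^{1/q}\le\Delta W(\rho)^{1/q}\le(1+\varepsilon)\rho.$$

Lemma 3.1 gives $\rho\le d_t+r_j(S_{i-1})\le d_t+R_{t-1}$, which proves (5).

If $h=1$, then $i$ is added and (4) holds. If $h<1$, then $h=\tau_iW(\rho)$, so (2) gives $a_tg_t^{1/q}\ge\rho$. Now (4) follows from $R_t\le r_j(S_{i-1})\le d_t+\rho$. ∎

Let $U_t$ be the event that the first $t$ trials all fail, and let $H_t$ be its complement. Put $u_t=\Pr[U_t]$ and $u=u_k$; note that $u_0=1$. We measure the successes after the first one by

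$$\mu_t=\mathbb E[g_t\mathbf 1_{H_{t-1}}],\qquad
b_t=\mathbb E\big[g_t\mathbf 1_{H_{t-1}}\max\{R_{t-1},d_t\}\big].$$

Let $\mu=\sum_t\mu_t$ and $B=\sum_tb_t$. The expected number of successes is $\gamma$, and a first success occurs with probability $1-u$. Therefore

$$\mu=\gamma-1+u.\tag{6}$$

We shall show that the outcomes in $H_k$ leave a surplus of $B$, and that this surplus pays for the outcomes in $U_k$.

**Lemma 3.4**

$$\mathbb E[R_k\mathbf 1_{H_k}]\le\sum_td_t\,\mathbb E[g_t]-B.$$

*Proof* Let $I_t$ indicate that trial $t$ succeeds. We claim that

$$R_t\mathbf 1_{H_t}-R_{t-1}\mathbf 1_{H_{t-1}}\le I_t\big(d_t-\mathbf 1_{H_{t-1}}\max\{R_{t-1},d_t\}\big).$$

At a failure, the left side is nonpositive. At the first success, it equals $R_t\le d_t$. At a later success, it is at most

$$\min\{R_{t-1},d_t\}-R_{t-1}=d_t-\max\{R_{t-1},d_t\}.$$

This proves the claim. The factor multiplying $I_t$ is determined before trial $t$, so $I_t$ may be replaced by $g_t$ when taking expectations. Summing over $t$ proves the lemma. ∎

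When $u>0$, define

$$\bar g_t=\mathbb E[g_t\mid U_k],\qquad \nu_t=(1-u_{t-1})\bar g_t,\qquad \nu=\sum_t\nu_t.$$

The next three lemmas bound $\nu$.

**Lemma 3.5** *If $u>0$, then*

$$\nu+\frac{\nu^2}{2k}\le\ln\frac1u-1+u.$$

*Proof* On $U_s$ we have $g_s<1$ with probability one. Interpret $\mathbf 1_{U_s}/(1-g_s)$ as zero outside $U_s$. Given the choices made before trial $s$, its conditional expectation is at most $\mathbf 1_{U_{s-1}}$. Applying this for $s=k,k-1,\ldots,t+1$ yields

$$\mathbb E\Big[\mathbf 1_{U_k}\prod_{s>t}\frac1{1-g_s}\Big]\le u_t,\qquad 0\le t\le k.$$

The product is a convex function of $(g_s)_{s>t}$, since its logarithm is convex. Jensen's inequality, conditioned on $U_k$, gives

$$v_t:=u\prod_{s>t}\frac1{1-\bar g_s}\le u_t.$$

We have $v_k=u$ and $v_{t-1}\bar g_t=v_{t-1}-v_t$. Hence

$$\nu\le\sum_t(1-v_{t-1})\bar g_t=\sum_t\bar g_t-v_0+u.$$

Using $-\ln(1-g)\ge g+g^2/2$ and $\ln v_0\le v_0-1$, we also obtain

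$$\sum_t\bar g_t+\frac12\sum_t\bar g_t^2\le\ln\frac{v_0}{u}\le v_0-1+\ln\frac1u.$$

The last two displays give $\nu+\frac12\sum_t\bar g_t^2\le\ln(1/u)-1+u$. Finally,

$$\sum_t\bar g_t^2\ge\frac1k\Big(\sum_t\bar g_t\Big)^2\ge\frac{\nu^2}{k}.\qquad∎$$

The following inequality is the reason for our choice of $q$.

**Lemma 3.6** *For every $u\in(0,1]$,*

$$\ln\frac1u-1+u\le(\alpha-1+u)\Big(\frac{\alpha-1}{2u}\Big)^q.$$

*Proof* Write $u=e^{-\alpha-s}$ with $s\ge-\alpha$. Since $\alpha-1=2e^{-\alpha}$ and $3q=e^\alpha$, the right side minus the left side equals $e^{-\alpha}\psi(s)$, where

$$\psi(s)=(2+e^{-s})(e^{qs}-1)-3qs.$$

Direct calculation gives $\psi(0)=\psi'(0)=0$ and

$$\psi''(s)=2q^2e^{qs}+(q-1)^2e^{(q-1)s}-e^{-s}.$$

As $q>1$, the function $\psi''$ is strictly increasing, is positive at $0$, and tends to $-\infty$ as $s\to-\infty$. Let $s_0<0$ be its zero.

On $[s_0,\infty)$, the function $\psi$ is convex with a stationary point at $0$, so it is nonnegative. If $-\alpha<s_0$, then $\psi$ is concave on $[-\alpha,s_0]$, and it suffices to check the endpoints. We already know that $\psi(s_0)\ge0$. The point $s=-\alpha$ corresponds to $u=1$, where the left side of the claimed inequality is zero and the right side is positive. ∎

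**Lemma 3.7** *If $u>0$, then*

$$\nu\le\nu^*:=\mu\Big(\frac{\gamma-1}{2(1+\varepsilon)u}\Big)^q.$$

*Proof* By (6), $\mu/u^q\ge\mu/u\ge\gamma$. Also $(\gamma-1)/(2(1+\varepsilon))>0.22$. Hence

$$\nu^*>1.45\cdot0.22^{3/2}>\frac17.$$

Put $\kappa=(\alpha-1)/(\gamma-1)$, so that $1\le\kappa\le1+3\varepsilon/0.45\le1+7\varepsilon$. Since $\alpha-1+u\le\kappa\mu$ and $q<3/2$, Lemma 3.6 gives

$$\ln\frac1u-1+u\le\kappa^{1+q}(1+\varepsilon)^q\nu^*\le e^{19\varepsilon}\nu^*\le(1+20\varepsilon)\nu^*=\Big(1+\frac1{60m}\Big)\nu^*.$$

Here we used $e^{19\varepsilon}\le1/(1-19\varepsilon)\le1+20\varepsilon$, which holds for $\varepsilon\le1/380$.

If $\nu>\nu^*$, then $\nu>1/7$, and $k\le4m$ implies

$$\nu+\frac{\nu^2}{2k}>\Big(1+\frac1{56m}\Big)\nu^*.$$

This contradicts Lemma 3.5. ∎

**Lemma 3.8**

$$\mathbb E[R_k\mathbf 1_{U_k}]\le B.$$

*Proof* We may assume $u>0$. Let $\bar R=\mathbb E[R_k\mid U_k]$, so that the claim reads $u\bar R\le B$.

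Consider a trial with $\mu_t>0$. Then $u_{t-1}<1$, and $Q_t:=b_t/\mu_t\ge d_t$. By Jensen's inequality conditioned on $H_{t-1}$, and then by (5),

$$
\begin{aligned}
a_t\mu_t\Big(\frac{\mu_t}{1-u_{t-1}}\Big)^{1/q}
&\le a_t\,\mathbb E\big[g_t^{1+1/q}\mathbf 1_{H_{t-1}}\big]\\
&\le(1+\varepsilon)\,\mathbb E\big[g_t\mathbf 1_{H_{t-1}}(d_t+R_{t-1})\big]\\
&\le2(1+\varepsilon)b_t.
\end{aligned}
$$

Thus $a_t\le2(1+\varepsilon)Q_t\big((1-u_{t-1})/\mu_t\big)^{1/q}$.

Next take the expectation of (4) conditioned on $U_k$. Since $R_k\le R_t$ and $g\mapsto g^{1/q}$ is concave,

$$\bar R\le d_t+a_t\bar g_t^{1/q}\le Q_t\Big(1+2(1+\varepsilon)\Big(\frac{\nu_t}{\mu_t}\Big)^{1/q}\Big).\tag{7}$$

For $s\ge0$, let $\varphi(s)=1/(1+2(1+\varepsilon)s^{1/q})$. This function is decreasing. It is also convex, being the reciprocal of a positive concave function. Inequality (7) says that $Q_t\ge\bar R\,\varphi(\nu_t/\mu_t)$. Jensen's inequality and Lemma 3.7 now give

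$$B\ge\bar R\sum_{t:\,\mu_t>0}\mu_t\,\varphi\Big(\frac{\nu_t}{\mu_t}\Big)
\ge\bar R\,\mu\,\varphi\Big(\frac{\nu}{\mu}\Big)
\ge\bar R\,\mu\,\varphi\Big(\frac{\nu^*}{\mu}\Big)
=\frac{\bar R\,\mu}{1+(\gamma-1)/u}.$$

By (6), the last expression equals $u\bar R$. ∎

Combining the lemmas gives the guarantee of the rounding.

**Theorem 3.9** *Let $S$ be drawn from the output of Algorithm 1. For every facility $i$ and every client $j$,*

$$\Pr[i\in S]\le(\alpha-\varepsilon)y_i,$$

$$\mathbb E[\min\{r_j(S),p_j\}]\le(\alpha-\varepsilon)\Big(\sum_{i\in\mathcal F_j}c_{ij}x_{ij}+p_jz_j\Big).$$

*In particular, $\mathbb E[\operatorname{cost}(S)]\le(\alpha-\varepsilon)\,\mathrm{LP}$.*

*Proof* The first inequality follows from Lemma 3.2 and $\gamma\le\alpha-2\varepsilon$. Adding Lemmas 3.4 and 3.8 gives $\mathbb E[R_k]\le\sum_td_t\,\mathbb E[g_t]$. Since $S_m\sim\mathcal D_m$, the second inequality follows from (3). Multiply the two inequalities by $f_i$ and $w_j$, respectively, and sum. ∎

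## 4 The Deterministic Approximation Algorithm

Step 2 of Algorithm 1 can double the size of the support. We use the freedom in Step 3 to keep the distribution small enough to store explicitly.

### 4.1 The Deterministic Algorithm

Each function $r_j$ takes at most $m+1$ values. Let $N=1+m+n(m+1)$.

**Algorithm 2** (The deterministic algorithm)

**Stage 1** (Constructing a distribution with small support)

Run Algorithm 1, storing each distribution as a list of sets with their probabilities. Carry out Step 3 as follows. Introduce a variable $\lambda_S\ge0$ for every set $S$ in the support of $\mathcal D_i'$, and let $\mathcal D_i$ be a basic feasible solution of

$$
\begin{aligned}
\sum_S\lambda_S&=1,\\
\sum_{S:\,i'\in S}\lambda_S&=\Pr_{S\sim\mathcal D_i'}[i'\in S],&&\forall i'\in\mathcal F,\\
\sum_{S:\,r_j(S)=r}\lambda_S&=\Pr_{S\sim\mathcal D_i'}[r_j(S)=r],&&\forall j\in\mathcal C\text{ and all values }r\text{ of }r_j.
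\end{aligned}
\tag{8}
$$

**Stage 2** (Selecting an integer solution)

Open a cheapest set in the support of $\mathcal D_m$. Connect each client to its nearest eligible open facility, or reject it if that is cheaper.

### 4.2 Analysis of Algorithm 2

System (8) is feasible, because $\mathcal D_i'$ satisfies it. Each of its solutions is equivalent to $\mathcal D_i'$, so Theorem 3.9 applies. It remains to bound the running time.

**Lemma 4.1** *Algorithm 2 can be implemented in time polynomial in the binary length of the input.*

*Proof* The basic solution of (1) is computable in polynomial time and has polynomial length. Each nonzero number $(\rho/\Delta)^q$ lies between $(\rho/\Delta)^2$ and $1$. Hence polynomially many binary digits suffice for (2). The number $\gamma$ and all the weights can be computed to this precision by bisection and the power series of the exponential and the logarithm. We give the weights a common denominator that is a power of two.

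System (8) has at most $N$ equations. Thus the support of $\mathcal D_i$ has at most $N$ sets, and that of $\mathcal D_i'$ has at most $2N$.

In Case 3, we have $\tau_i\le1/W_{\min}+\varepsilon y_i/2$, where $W_{\min}$ is the least positive weight. Binary search therefore finds $\tau_i$ with polynomially many evaluations.

Finally, we bound the lengths of the probabilities. The values of $h_i$ have a common denominator determined by $\varepsilon y_i/2$ and the weights. Its length is polynomial and does not depend on $\mathcal D_{i-1}$. Step 2 multiplies a common denominator of the probabilities by this number. The matrix of (8) has entries in $\{0,1\}$, so by Cramer's rule Step 3 multiplies the common denominator by an integer of size at most $N!$. Each of the $m$ iterations thus adds polynomially many bits, and each basic feasible solution can be found in polynomial time. ∎

We can now state the main result.

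**Theorem 4.2** *For the metric PFLPWP with linear penalties and levels ordered by any rooted forest, Algorithm 2 is a deterministic polynomial-time algorithm that returns a solution $S$ with*

$$\operatorname{cost}(S)\le\Big(\alpha-\frac1{1200m}\Big)\mathrm{LP}.$$

*In particular, it is an $\alpha$-approximation algorithm, where $\alpha=1.463\ldots$.*

*Proof* A cheapest set in the support of $\mathcal D_m$ costs no more than the expected cost under $\mathcal D_m$. Apply Theorem 3.9 and Lemma 4.1. ∎

The UFLP is the special case with one level and sufficiently large penalties. By the lower bounds recalled in Section 1 [3, 4], no constant below $\alpha$ can replace this ratio unless P = NP, and the supremum of the integrality gap of (1) is exactly $\alpha$.

We finish with the stochastic problem. Its input lists the nodes of a scenario tree, together with the probability $\pi_v>0$ of reaching each node $v$. At node $v$, sites can be opened at prices that depend on $v$, and they remain open in later stages. A client appearing at $v$ is served by a site opened at $v$ or at an ancestor of $v$, or pays a linear penalty if rejection is allowed. The metric is the same at all nodes. We seek a policy of minimum expected cost.

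**Corollary 4.3** *Metric stochastic facility location on an explicitly given scenario tree, with any number of stages and with or without linear penalties, has a deterministic polynomial-time $\alpha$-approximation algorithm. One can also compute in polynomial time a randomized policy whose expected cost in each scenario is at most $\alpha$ times the cost of that scenario in an optimal fractional solution.*

*Proof* Use the scenario tree as the forest of levels. Multiply the opening prices and the client demands at node $v$ by $\pi_v$. A policy is then a set $S$ of site-node pairs, and its expected cost is $\operatorname{cost}(S)$. Theorem 4.2 gives the first statement.

For the second, draw $S$ from $\mathcal D_m$. Sum the inequalities of Theorem 3.9 over the facilities and clients on one root-to-leaf path, using the original prices and demands. This gives the bound when every client may be rejected.

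Now suppose that some clients must be served. Give each such client, at a node $v$ say, the penalty $p_j=\min_{i\in\mathcal F_j}(c_{ij}+f_i/w_j)\,/\pi_{\min}$, where $\pi_{\min}$ is the least node probability. Run the algorithm on an optimal fractional solution with $z_j=0$ for these clients. This is allowed, since the two inequalities of Theorem 3.9 use only feasibility. We may enlarge these penalties further without changing that solution.

It remains to serve any such client $j$ for which $S\cap\mathcal F_j$ is empty. By Theorem 3.9, this happens with probability at most $\alpha\sum_ic_{ij}x_{ij}/p_j$. In that event, open a facility $i\in\mathcal F_j$ with $x_{ij}>0$. Choose the penalties, still of polynomial length, to exceed all distances and to make the sum of these probability bounds at most $\varepsilon\min\{y_i:y_i>0\}$. Every facility is then open with probability at most $\alpha y_i$. Every such client is connected at distance at most $\min\{r_j(S),p_j\}$. Summing along a path as before completes the proof. ∎

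## 5 Conclusion

We have shown that the metric PFLPWP with linear penalties can be approximated deterministically within the threshold $\alpha=1.463\ldots$ of the UFLP, even when the levels form an arbitrary rooted forest.

Some restriction on the order of the levels is necessary. Given a set cover instance, create a level for every set and every element, and place each element below the sets containing it. With one site, zero distances, unit opening costs and one mandatory client per element, the resulting problem is set cover. General partial orders therefore admit no constant ratio unless P = NP [23].

Our rounding scales the opening probabilities by about $\alpha$. It would be useful to know whether, on forests, the connection factor $1+2/e$ can be attained with no scaling, as it can for the UFLP [5, 7].
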